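# Short proofs of error estimates for sampling on reconstructing rank-1 lattices and their small perturbations

Claude

*Autonomous unpublished manuscript*

Kämmerer, Potts and Volkmer bounded the error of approximating a function from a weighted Wiener space by its samples on a reconstructing rank-1 lattice. We derive their estimates from one inequality for the weights and from the action of the sampling operator on a single exponential. The $L^\infty$ estimate is obtained for all their parameters, with the same constant. The estimates for perturbed lattices are obtained under their conditions on the perturbation and the Taylor degree, with smaller constants. Their estimate in the Sobolev norm $\mathcal H^{r,t}$ for unperturbed lattices is false for some of the parameters admitted in their preprint. For $r+dt\ge0$, where $d$ is the dimension, we determine exactly when it is true and prove it there with the original constant. For the remaining parameters we prove a modified bound.

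*Keywords and phrases:* trigonometric approximation, rank-1 lattice, hyperbolic cross, weighted Wiener space, perturbed nodes

*AMS Mathematics Subject Classification:* 65T40, 42A10

## 1 Introduction

Functions of many variables can often be approximated well by trigonometric polynomials whose frequencies lie in a thin set, such as a hyperbolic cross or one of the generalized crosses of [4]. If the function is sampled on a rank-1 lattice, then a single one-dimensional FFT yields approximations of all the required coefficients. Kämmerer, Potts and Volkmer analyzed this method in the preprint [6], whose numbering we use throughout. Their main results bound the error in $L^\infty$ (Theorem 3.4) and in Sobolev norms (Theorem 3.7). They also treat least squares approximation on slightly perturbed lattices (Theorems 5.1 and 5.2, Corollary 5.3).

The shortest proofs known to us for the unperturbed case have a common plan, cf. [5], [9, Chapter 8] and, for multiple lattices, [7]. One splits off the truncation error, writes the aliasing error as a double sum over the index set and the dual lattice, and rearranges that sum. The rates then require maximizing weights inside and outside the index set. In [6], this takes separate computations in Lemmas 2.3 and 3.1 and in Theorem 4.2. A dyadic analogue is obtained, up to constants, by Lagrange multipliers in [8, Lemma 3.5]. For perturbed nodes, [6] also uses multivariate Taylor remainders, multinomial sums and inequalities between singular values.

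We shorten this in three places.

1. We write each weight in terms of the function that defines the index set and the quotient of the mixed and the isotropic weight. All three maximizations become one inequality, Lemma 2.1.
2. We apply the sampling operator to one exponential at a time. The result is an exponential or zero, so no dual lattice or double sum appears. The same device removes a term from the constant in the perturbed case.
3. We write the perturbed Fourier matrix as a truncated exponential series in one operator. Its stability follows from the triangle inequality, and only the scalar remainder of $\mathrm e^{\mathrm iu}$ is needed.

The last two devices have classical sources. Following one basis function at a time is a standard way to bound univariate interpolation errors, see [11, Chapter 4]. The power series argument behind the constant $\ln2$ goes back to Duffin and Eachus [3], see [2] for several variables. Taylor expansions and entrywise products are used for nonequispaced Fourier matrices in [1, 10]. From the proof of [6, Theorem 5.2] we keep the passage from $L^2$ to Sobolev norms by the largest weight on the index set. None of the cited results is used in our proofs.

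One statement cannot be proved as printed, because [6, Theorem 3.7] is false for part of its parameter range. A restriction that avoids the failure already occurs in [6, Theorem 5.2]. As we recall it, the journal version of [6] also restricts the parameters in the unperturbed case, although we have not checked that text. We claim no priority for noticing that a restriction is needed.

Section 2 fixes the notation and proves the weight inequality. Section 3 contains the main estimates, Theorems 3.1 and 3.2, and Section 4 extends them to perturbed nodes. Section 5 gives the counterexamples and is not needed for any upper bound. Section 6 concludes.

## 2 Prerequisite

### 2.1 Function spaces and frequency index sets

Throughout, we fix $d\in\mathbb N$, $\gamma\in(0,1]^d$, $T\in[-\infty,1)$ and $N\ge1$. We put
$$\Gamma:=\prod_{s=1}^d\gamma_s^{-1},\qquad \theta:=\frac1{1-T},\qquad D:=1+(d-1)\theta,$$
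with $\theta=0$ for $T=-\infty$, and we write $x_+:=\max(x,0)$. For $k\in\mathbb Z^d$ and $\alpha,\beta\in\mathbb R$, let
$$a(k):=\max(1,\|k\|_1),\qquad b(k):=\prod_{s=1}^d\max(1,\gamma_s^{-1}|k_s|),\qquad \omega^{\alpha,\beta}:=a^\alpha b^\beta .$$
With $n:=\max(1,\|k\|_\infty)$, these definitions give
$$n\le a\le dn,\qquad n\le b\le\Gamma n^d. \tag{2.1}$$
Our two basic quantities are
$$q:=b/a\qquad\text{and}\qquad \rho:=aq^\theta=a^{1-\theta}b^\theta .$$
The frequency index set $\mathcal I_N^{d,T,\gamma}$ of [6] is the finite set
$$\mathcal I:=\{k\in\mathbb Z^d:\rho(k)\le N\}.$$

Let $e_k(x):=\mathrm e^{2\pi\mathrm ik\cdot x}$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The spaces $\mathcal A^{\alpha,\beta}$ and $\mathcal H^{\alpha,\beta}$ are defined through the Fourier coefficients $\hat f_k$ by the norms
$$\|f|\mathcal A^{\alpha,\beta}\|:=\sum_k\omega^{\alpha,\beta}(k)|\hat f_k|,\qquad \|f|\mathcal H^{\alpha,\beta}\|:=\Big(\sum_k\omega^{\alpha,\beta}(k)^2|\hat f_k|^2\Big)^{1/2}.$$
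The second norm is at most the first. For $\lambda>1/2$, the Cauchy–Schwarz inequality and $\sum_kb(k)^{-2\lambda}\le(1+2\zeta(2\lambda))^d$ give
$$\|f|\mathcal A^{\alpha,\beta}\|\le c_\lambda\|f|\mathcal H^{\alpha,\beta+\lambda}\|,\qquad c_\lambda:=(1+2\zeta(2\lambda))^{d/2}. \tag{2.2}$$

### 2.2 An inequality for the weights

For $\alpha,\beta\in\mathbb R$ and $R>0$, define $\delta=\delta(\alpha,\beta):=\theta(\alpha+\beta)-\beta$ and
$$\varphi_{\alpha,\beta}(R):=R^{-(\alpha+\beta)}\begin{cases}(\Gamma R^{d-1})^{\delta/D}&\text{for }\delta\ge0,\\ d^{-\delta}&\text{for }\delta\le0.\end{cases} \tag{2.3}$$
We have $\delta=\frac{T\beta+\alpha}{1-T}$ and $\frac\delta D=\frac{T\beta+\alpha}{d-T}$, read as limits for $T=-\infty$. Hence, for $\beta\ge0$ and $\alpha+\beta>0$,
$$\varphi_{\alpha,\beta}(N)=N^{-(\alpha+\beta)}\begin{cases}\big(N^{d-1}\prod_s\gamma_s^{-1}\big)^{\frac{T\beta+\alpha}{d-T}}&\text{for }T>-\alpha/\beta,\\ 1&\text{for }T=-\alpha/\beta,\\ d^{-\frac{T\beta+\alpha}{1-T}}&\text{for }T<-\alpha/\beta,\end{cases}$$
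where $-\alpha/0:=-\infty$. This is exactly the factor in the estimates of [6].

**Lemma 2.1.** *The inequality*
$$1\le\varphi_{\alpha,\beta}(N)\,\omega^{\alpha,\beta}(k)$$
*holds in each of the following cases:*

*(i) $k\notin\mathcal I$, $\beta\ge0$ and $\alpha+\beta\ge0$;*

*(ii) $k\in\mathcal I$ and $\min(\alpha+\beta,\alpha+d\beta)\le0$.*

*Proof.* We have $\omega^{\alpha,\beta}=a^{\alpha+\beta}q^\beta$, and $1/d\le q\le\Gamma a^{d-1}$ by (2.1). Substituting $a=\rho q^{-\theta}$ gives
$$\omega^{\alpha,\beta}=\rho^{\alpha+\beta}q^{-\delta},\qquad 1/d\le q\le(\Gamma\rho^{d-1})^{1/D}. \tag{2.4}$$
Thus $1/\omega^{\alpha,\beta}\le\varphi_{\alpha,\beta}(\rho)$. Now $\varphi_{\alpha,\beta}(R)$ is a positive multiple of $R^{-\mu}$, where
$$\mu=\alpha+\beta-\frac{(d-1)\delta_+}{D}=\min\Big(\alpha+\beta,\frac{\alpha+d\beta}{D}\Big).$$
In case (i) we have $\rho>N$ and $\mu\ge0$. In case (ii) we have $\rho\le N$ and $\mu\le0$. Either way, $\varphi_{\alpha,\beta}(\rho)\le\varphi_{\alpha,\beta}(N)$. ∎

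## 3 Approximation from samples on a rank-1 lattice

From now on, $\beta\ge0$ and $\alpha+\beta>0$. Then $\omega^{\alpha,\beta}\ge d^{-\beta}$, so the Fourier series of $f\in\mathcal A^{\alpha,\beta}$ converges absolutely and uniformly. We identify $f$ with its sum. For a bounded linear map $P$ from $C(\mathbb T^d)$ to a normed space, the triangle inequality gives
$$\|Pe_k\|\le C\omega^{\alpha,\beta}(k)\ \text{ for all }k\quad\Longrightarrow\quad\|Pf\|\le C\|f|\mathcal A^{\alpha,\beta}\|. \tag{3.1}$$

The rank-1 lattice with generating vector $z\in\mathbb Z^d$ and size $M$ has the nodes $x_j:=jz/M\bmod1$, $j=0,\dots,M-1$. We always assume that it is *reconstructing* for $\mathcal I$, which means that the residues $l\cdot z\bmod M$, $l\in\mathcal I$, are distinct. The Fourier partial sum and its sampled version are
$$Sf:=\sum_{l\in\mathcal I}\hat f_le_l,\qquad \tilde Sf:=\sum_{l\in\mathcal I}\Big(\frac1M\sum_{j=0}^{M-1}f(x_j)\overline{e_l(x_j)}\Big)e_l .$$
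For $f=e_k$ the inner sum is geometric, and therefore
$$\tilde Se_k=\begin{cases}e_l&\text{if }l\in\mathcal I\text{ and }l\cdot z\equiv k\cdot z\pmod M,\\ 0&\text{if there is no such }l.\end{cases} \tag{3.2}$$

### 3.1 Error in the uniform norm

The following statement is [6, Theorem 3.4].

**Theorem 3.1.** *Let $\beta\ge0$, $\alpha+\beta>0$ and $f\in\mathcal A^{\alpha,\beta}$. For every reconstructing rank-1 lattice for $\mathcal I$,*
$$\|f-\tilde Sf|L^\infty\|\le2\,\varphi_{\alpha,\beta}(N)\,\|f|\mathcal A^{\alpha,\beta}\|.$$

*Proof.* By (3.2), $e_k-\tilde Se_k=0$ for $k\in\mathcal I$. For $k\notin\mathcal I$, (3.2) and Lemma 2.1(i) give $\|e_k-\tilde Se_k|L^\infty\|\le2\le2\varphi_{\alpha,\beta}(N)\omega^{\alpha,\beta}(k)$. Apply (3.1). ∎

### 3.2 Error in Sobolev norms

Let $W:=\max_{l\in\mathcal I}\omega^{r,t}(l)$, where $t\ge0$. If $r+dt<0$, then $W\le\Gamma^t$ by (2.1). If $r+dt\ge0$, then $W\le\varphi_{-r,-t}(N)$ by Lemma 2.1(ii).

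We will use the condition
$$r+dt\ge0\qquad\text{and}\qquad\delta(r,t)\,\delta(\alpha,\beta)\le0. \tag{3.3}$$
For $t,\beta>0$, its second part says that $T$ lies between $-r/t$ and $-\alpha/\beta$, in either order. For $r=t=0$, the condition holds for every $T$.

Under (3.3), the pairs $(-r,-t)$ and $(\alpha,\beta)$, and hence their sum, belong to a common branch of (2.3). On each branch, $\log\varphi$ is linear in the pair of parameters. So (3.3) implies
$$W\varphi_{\alpha,\beta}(N)\le\varphi_{-r,-t}(N)\,\varphi_{\alpha,\beta}(N)=\varphi_{\alpha-r,\beta-t}(N). \tag{3.4}$$

**Theorem 3.2.** *Let $\beta\ge t\ge0$, $\alpha+\beta>(r+t)_+$ and $f\in\mathcal A^{\alpha,\beta}$. For every reconstructing rank-1 lattice for $\mathcal I$,*
$$\|f-\tilde Sf|\mathcal H^{r,t}\|\le\varphi_{\alpha-r,\beta-t}(N)\|f|\mathcal H^{\alpha,\beta}\|+W\varphi_{\alpha,\beta}(N)\|f|\mathcal A^{\alpha,\beta}\|. \tag{3.5}$$
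*If (3.3) holds, or if $d=1$ and $r+t\ge0$, then*
$$\|f-\tilde Sf|\mathcal H^{r,t}\|\le\varphi_{\alpha-r,\beta-t}(N)\big(\|f|\mathcal H^{\alpha,\beta}\|+\|f|\mathcal A^{\alpha,\beta}\|\big). \tag{3.6}$$

*Proof.* Lemma 2.1(i) gives $\omega^{r,t}\le\varphi_{\alpha-r,\beta-t}(N)\,\omega^{\alpha,\beta}$ outside $\mathcal I$. Hence
$$\|f-Sf|\mathcal H^{r,t}\|\le\varphi_{\alpha-r,\beta-t}(N)\|f|\mathcal H^{\alpha,\beta}\|. \tag{3.7}$$
By (3.2), $(S-\tilde S)e_k$ vanishes for $k\in\mathcal I$. For $k\notin\mathcal I$, its $\mathcal H^{r,t}$ norm is at most $W\le W\varphi_{\alpha,\beta}(N)\omega^{\alpha,\beta}(k)$. Now (3.1) gives (3.5), and (3.4) gives (3.6) under (3.3).

If $d=1$ and $r+t\ge0$, then $\rho$ and $\omega^{r,t}$ are nondecreasing in $|k|$. For $k\notin\mathcal I$ we may then use $W\le\omega^{r,t}(k)\le\varphi_{\alpha-r,\beta-t}(N)\omega^{\alpha,\beta}(k)$ instead. ∎

Inequality (3.6) is the bound of [6, Theorem 3.7]. Its right-hand side is at most $2\varphi_{\alpha-r,\beta-t}(N)\|f|\mathcal A^{\alpha,\beta}\|$. With (2.2) we also obtain the bound of [6, Corollary 3.8].

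**Corollary 3.3.** *Under the assumptions for (3.6), let $\lambda>1/2$ and $f\in\mathcal H^{\alpha,\beta+\lambda}$. Then*
$$\|f-\tilde Sf|\mathcal H^{r,t}\|\le(1+c_\lambda)\,\varphi_{\alpha-r,\beta-t}(N)\,\|f|\mathcal H^{\alpha,\beta+\lambda}\|.$$

## 4 Approximation from samples on a perturbed rank-1 lattice

We now sample at $y_j=x_j+h_j$, where $\|h_j\|_\infty\le\varepsilon$. In our notation, the condition of [6] on $\varepsilon$ reads
$$\eta:=2\pi d^{\max(1,\theta)}N\varepsilon<\ln2. \tag{4.1}$$
Fix $m\in\mathbb N$ and put $u_{jk}:=2\pi k\cdot h_j$. Define the $M\times|\mathcal I|$ matrices
$$F_{jk}:=e_k(x_j),\qquad A_{jk}:=e_k(x_j)\sum_{\nu=0}^{m-1}\frac{(\mathrm iu_{jk})^\nu}{\nu!}.$$
The entry $A_{jk}$ is the Taylor polynomial of degree $m-1$ of $e_k$ about $x_j$, evaluated at $y_j$. So $A$ is the matrix $\mathbf A_{m-1}$ of [6]. The approximation studied there is $\tilde S_mf:=\sum_{k\in\mathcal I}c_ke_k$, where $c$ minimizes $\|Ac-(f(y_j))_j\|_2$.

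### 4.1 Stability

**Lemma 4.1.** *Assume (4.1). For every $v\in\mathbb C^M$, the minimizer $c$ of $\|Ac-v\|_2$ is unique, depends linearly on $v$, and satisfies $\|c\|_2\le\|v\|_\infty/(2-\mathrm e^\eta)$.*

*Proof.* By (2.1), $\rho=a^{1-\theta}b^\theta\ge\min(1,d^{1-\theta})\,n$. Thus
$$d\,\|k\|_\infty\le d^{\max(1,\theta)}N\qquad\text{for }k\in\mathcal I. \tag{4.2}$$
Consider the operator
$$UX:=(u_{jk}X_{jk})_{j,k}=2\pi\sum_{s=1}^d\operatorname{diag}(h_{j,s})_j\;X\;\operatorname{diag}(k_s)_k$$
on matrices. By (4.2), $\|UX\|_2\le\eta\|X\|_2$ in the spectral norm. The lattice is reconstructing, so $F^*F=M\,\mathrm{Id}$. From $A=\sum_{\nu<m}(\mathrm iU)^\nu F/\nu!$ we obtain $\|A-F\|_2\le(\mathrm e^\eta-1)\sqrt M$, and hence
$$\|Ac\|_2\ge(2-\mathrm e^\eta)\sqrt M\,\|c\|_2\qquad\text{for all }c.$$
In particular, $A$ is injective. For the minimizer, $Ac$ is the orthogonal projection of $v$ onto the range of $A$, so $\|Ac\|_2\le\|v\|_2\le\sqrt M\|v\|_\infty$. ∎

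### 4.2 Error estimates

**Theorem 4.2.** *Let $\beta\ge t\ge0$, $(r+t)_+<\alpha+\beta\le m$ and $f\in\mathcal A^{\alpha,\beta}$. For every reconstructing rank-1 lattice for $\mathcal I$ and every perturbation satisfying (4.1),*
$$\|f-\tilde S_mf|\mathcal H^{r,t}\|\le\varphi_{\alpha-r,\beta-t}(N)\|f|\mathcal H^{\alpha,\beta}\|+\frac{W\varphi_{\alpha,\beta}(N)}{2-\mathrm e^\eta}\|f|\mathcal A^{\alpha,\beta}\|.$$

*Proof.* The coefficient vector of $(\tilde S_m-S)e_k$ is the least squares solution for the data
$$v_j=\begin{cases}e_k(y_j)&\text{for }k\notin\mathcal I,\\ e_k(y_j)-A_{jk}&\text{for }k\in\mathcal I,\end{cases}$$
because the solution for the $k$-th column of $A$ is the $k$-th unit vector. We claim that $|v_j|\le\varphi_{\alpha,\beta}(N)\omega^{\alpha,\beta}(k)$. For $k\notin\mathcal I$, this is Lemma 2.1(i).

For $k\in\mathcal I$, apply Lemma 2.1(ii) to the pair $(\alpha-m,\beta)$, for which $\delta(\alpha-m,\beta)=\theta(\alpha+\beta-m)-\beta\le0$. Together with the remainder bound for $\mathrm e^{\mathrm iu}$, this gives
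$$|v_j|\le\frac{|u_{jk}|^m}{m!}\le\frac{(2\pi\varepsilon\,a(k))^m}{m!}\le\frac{(2\pi\varepsilon d^\theta N)^m}{m!}\cdot\frac{d^{-\delta(\alpha,\beta)}}{N^{\alpha+\beta}}\cdot\omega^{\alpha,\beta}(k).$$
On the right, the first factor is at most $1$ by (4.1). The second is at most $\varphi_{\alpha,\beta}(N)$ by (2.3), since $\Gamma N^{d-1}\ge1$. This proves the claim.

Lemma 4.1 and the definition of $W$ now yield
$$\|(\tilde S_m-S)e_k|\mathcal H^{r,t}\|\le\frac{W\varphi_{\alpha,\beta}(N)}{2-\mathrm e^\eta}\,\omega^{\alpha,\beta}(k)\qquad\text{for all }k.$$
Apply (3.1) and add (3.7). ∎

Inserting (3.4) and (2.2) gives the final form of the estimate.

**Corollary 4.3.** *Under the assumptions of Theorem 4.2 and condition (3.3),*
$$\|f-\tilde S_mf|\mathcal H^{r,t}\|\le\Big(1+\frac1{2-\mathrm e^\eta}\Big)\varphi_{\alpha-r,\beta-t}(N)\,\|f|\mathcal A^{\alpha,\beta}\|.$$
*If also $f\in\mathcal H^{\alpha,\beta+\lambda}$ with $\lambda>1/2$, then*
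$$\|f-\tilde S_mf|\mathcal H^{r,t}\|\le\Big(1+\frac{c_\lambda}{2-\mathrm e^\eta}\Big)\varphi_{\alpha-r,\beta-t}(N)\,\|f|\mathcal H^{\alpha,\beta+\lambda}\|.$$

The case $r=t=0$ contains [6, Theorem 5.1]. The hypotheses $r,t\ge0$ and $-r/t\le T\le-\alpha/\beta$ of [6, Theorem 5.2 and Corollary 5.3] imply $\delta(r,t)\ge0\ge\delta(\alpha,\beta)$ and hence (3.3), so these results are contained as well. In all three, the fraction in our constant carries the additional factor $1+(d^{T/(1-T)}\ln2)^m/m!$. It is absent here because a single frequency causes either an aliasing error or a Taylor error, never both.

## 5 The range of parameters in the Sobolev estimate

In [6, Theorem 3.7], inequality (3.6) is asserted without condition (3.3). The proof of Lemma 3.6 there replaces the weight $\omega^{r,t}$ of a frequency in $\mathcal I$ by that of an alias outside $\mathcal I$, although the latter can be much smaller. To see that the assertion itself fails, we first construct lattices with a prescribed alias.

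**Lemma 5.1.** *Let $l\in\mathcal I$ and $k\notin\mathcal I$. Suppose that no positive integer multiple of $l-k$ belongs to $\mathcal I-\mathcal I$. Then some reconstructing rank-1 lattice for $\mathcal I$ satisfies $\tilde Se_k=e_l$.*

*Proof.* By assumption, $\mathcal I$ maps injectively into the group $\mathbb Z^d/\mathbb Z(l-k)\cong\mathbb Z/g\mathbb Z\times\mathbb Z^{d-1}$, where $g$ is the greatest common divisor of the coordinates of $l-k$. Reduce the free factors modulo distinct primes larger than $g$, chosen so large that $\mathcal I$ still maps injectively. The resulting group is cyclic, say of order $M$. The composite homomorphism $\mathbb Z^d\to\mathbb Z/M\mathbb Z$ has the form $p\mapsto p\cdot z\bmod M$. It is injective on $\mathcal I$ and identifies $k$ with $l$. Apply (3.2). ∎

**Theorem 5.2.** *Let $\beta\ge t\ge0$ and $\alpha+\beta>(r+t)_+$. Suppose that either $d\ge2$ and $\delta(r,t)\delta(\alpha,\beta)>0$, or $d=1$ and $r+t<0$. Then there is no constant $C$ such that*
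$$\|f-\tilde Sf|\mathcal H^{r,t}\|\le C\varphi_{\alpha-r,\beta-t}(N)\|f|\mathcal A^{\alpha,\beta}\|$$
*for all $N\ge1$, all reconstructing rank-1 lattices for $\mathcal I$ and all $f\in\mathcal A^{\alpha,\beta}$.*

*Proof.* Let $N$ be large. Constants implied by $\asymp$, $\lesssim$ and $\gtrsim$ do not depend on $N$. The set $\mathcal I$ is invariant under sign changes of the coordinates. Its largest first coordinate $K$ satisfies $K\asymp N$, by (4.2) and because $\rho(j,0,\dots,0)=j\gamma_1^{-\theta}$ for $j\ge1$.

For $d=1$, take $z=1$, $M=2K+1$ and $f=e_M$. Then $\tilde Sf=e_0$, so the error is at least $1$. However, $\varphi_{\alpha-r,\beta-t}(N)\omega^{\alpha,\beta}(M)\asymp N^{r+t}\to0$.

For $d\ge2$, write $\delta:=\delta(\alpha,\beta)$, $\delta':=\delta(r,t)$ and $Q:=N^{(d-1)/D}$. We will choose $k,l$ as in Lemma 5.1 with $\rho(k)\asymp\rho(l)\asymp N$. The error for $f=e_k$ is then at least $\omega^{r,t}(l)$. By (2.3) and (2.4), any admissible $C$ satisfies
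$$C\gtrsim q(l)^{-\delta'}\,q(k)^{\delta}\,Q^{-(\delta-\delta')_+}. \tag{5.1}$$
Note that the vectors $\pm(L,\dots,L)$, $L\in\mathbb N$, have $q\asymp L^{d-1}$ and $\rho\asymp L^D$.

*Case $\delta,\delta'<0$.* Take $l=(L,\dots,L)\in\mathcal I$ with $L$ maximal, and $k=(-2K,0,\dots,0)$. The first coordinate of $l-k$ exceeds $2K$, so Lemma 5.1 applies. Here $q(l)\asymp Q$ and $q(k)\asymp1$. Thus (5.1) gives $C\gtrsim Q^{\min(-\delta,-\delta')}\to\infty$.

*Case $\delta,\delta'>0$.* Then $\theta>0$. We need two facts about $\mathcal I$.

(a) There is a constant $C_0$ such that every $p\in\mathcal I$ with $|p_1|\ge K/2$ has $|p_s|\le C_0$ for $s\ge2$. Indeed, $a(p)\asymp N$, so $1/d\le q(p)=(\rho(p)/a(p))^{1/\theta}\lesssim1$ and $|p_1p_s|\le b(p)\lesssim N$.

(b) Let $L:=\lceil C_1N^{1/D}\rceil$ with a sufficiently large constant $C_1$. Then no $p\in\mathcal I$ has $|p_s|\ge L/2$ for all $s$. Indeed, such a vector has $a(p)\ge L/2$ and $q(p)\ge(L/2)^{d-1}/d$, so $\rho(p)\ge d^{-\theta}(L/2)^D>N$.

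Take $l\in\mathcal I$ with $l_1=K$, and $k=-(L,\dots,L)$, which is not in $\mathcal I$ by (b). Suppose that $p-p'=\nu(l-k)$ with $p,p'\in\mathcal I$ and $\nu\in\mathbb N$. By (a) applied to $l$, we have for large $N$
$$p_1-p_1'\ge K+L,\qquad p_s-p_s'\ge L-C_0\quad(s\ge2).$$
Since $|p_1|,|p_1'|\le K$, both numbers are at least $L$, and one of them is at least $K/2$. Applying (a) to the corresponding vector shows that all coordinates of the other vector have modulus at least $L-2C_0\ge L/2$. This contradicts (b).

So Lemma 5.1 applies. Here $q(l)\asymp1$ and $q(k)\asymp Q$, and (5.1) gives $C\gtrsim Q^{\min(\delta,\delta')}\to\infty$. ∎

For example, with $d=2$, $T=0$, $\alpha=\beta=r=1$ and $t=0$, the error can exceed the printed bound by a factor of order $\sqrt N$.

Theorems 3.2 and 5.2 settle all norms with $r+dt\ge0$, which include those with $r,t\ge0$. For these norms, (3.6) is valid for all $N$, all reconstructing lattices and all $f$ if and only if $d=1$ or $\delta(r,t)\delta(\alpha,\beta)\le0$. For $r+dt<0$ the norm is weaker than that of $L^2$. There (3.5) holds with $W\le\Gamma^t$, while (3.6) fails already for $d=1$. We do not classify that range for $d\ge2$.

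## 6 Conclusion

The uniform estimate of [6] follows from the weight identity (2.4) and the formula (3.2) for a single exponential. The same two facts give the Sobolev estimate, which for $r+dt\ge0$ we obtained in exactly the range where it is true. One operator series extends the argument to perturbations satisfying (4.1) and Taylor orders $m\ge\alpha+\beta$, with a constant that does not depend on $m$.
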